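\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\eps}{\varepsilon}

\title{\bf Exact Orthant Bounds for Bounded Random Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We seek the largest probability with which a sum of independent random vectors
in a simplex, with prescribed total mean, can fall in an upper orthant with an
integer corner. We show that the worst case is not multinomial. The summands
split into groups, one for each coordinate, and the best bound is a product of
binomial tails. For vectors supported on the vertices, we prove this in every
dimension under an explicit deviation condition. For general vectors we prove it
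for all large sample sizes, after merging coordinates with equal ratios of
threshold to mean. For lower orthants, the formula holds under an extra
condition and can fail without it.
\end{abstract}

\section{Introduction}

Let $e_1,\dots,e_k$ be the unit vectors of $\mathbb R^k$, let $e_0=0$, and let
$\Delta$ be the simplex with these vertices. For $x\in\Delta$, put
$x_0=1-x_1-\dots-x_k$. Inequalities between vectors refer to the coordinates
$1,\dots,k$. Consider independent random vectors $X_1,\dots,X_n$ in $\Delta$, and
write
\[
S=X_1+\dots+X_n,\qquad \mu=\E[S]/n .
\]
Extending Hoeffding's inequality \cite{H63}, Chen \cite{Chen} proved that
\begin{equation}\label{chen}
\Pr\{S\ge nz\}\le H_n:=\prod_{\ell=0}^k r_\ell^{-nz_\ell},
\qquad r_\ell=\frac{z_\ell}{\mu_\ell},
\end{equation}
for $z\ge\mu$, and that $H_n$ also bounds $\Pr\{S\le nz\}$ for $z\le\mu$.

Which random vectors make these probabilities largest? The natural guess is that
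$S$ should be multinomial. Indeed, $H_n$ is the Chernoff bound of the multinomial
distribution, and among scalar Bernoulli trials with a given total mean,
identical trials have the heaviest tails \cite{H56}.

This guess is wrong for $k\ge2$, and the proof of (\ref{chen}) suggests why. That
proof applies the arithmetic--geometric mean inequality to the numbers
$\sum_{\ell=0}^k r_\ell\,\E[(X_i)_\ell]$. Nothing is lost at this step if they all
equal $1$, which leaves each mean free to move in a $(k-1)$-dimensional section of
$\Delta$. If $r_1,\dots,r_k$ lie strictly on the same side of $1$, the corners of
this section lie on the edges $[0,e_\ell]$. We show that the extremal summands are
supported on the endpoints of these edges.

Section 2 states the exact bounds, and Section 3 compares them with (\ref{chen})
and with the multinomial tail. Sections 4 to 6 contain the proofs.

\section{Main Results}

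Throughout, $\mu_\ell,z_\ell>0$ for $0\le\ell\le k$. We write $m=n\mu$ and $a=nz$,
and we assume that $a$ has integer coordinates. In the \emph{upper case},
$z_\ell>\mu_\ell$ for all $\ell\ge1$ and $A=\{S\ge a\}$. In the \emph{lower case},
$z_\ell<\mu_\ell$ for all $\ell\ge1$ and $A=\{S\le a\}$.

A \emph{trial} is a random vector with values in $\{e_0,\dots,e_k\}$. It is
\emph{dedicated} if its values lie in $\{0,e_\ell\}$ for some $\ell$. In the upper
case, define
\[
B_n=\max_{n_1+\dots+n_k=n}\ \prod_{\ell=1}^k
\Pr\Big\{\Bin\Big(n_\ell,\frac{m_\ell}{n_\ell}\Big)\ge a_\ell\Big\},
\]
where the $n_\ell\ge m_\ell$ are integers. In the lower case, replace
``$\ge a_\ell$'' by ``$\le a_\ell$''. The value $B_n$ is attained by dedicating
$n_\ell$ identical trials to coordinate $\ell$. Hence it is the best possible bound
whenever it is a bound.

\begin{theorem}\label{trials}
In the upper case, suppose that
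\begin{equation}\label{cond}
(a_j-m_j)(a_\ell-m_\ell)\ge 30\,(1+\ln k)\,a_\ell
\qquad\text{for } 1\le j,\ell\le k .
\end{equation}
Then $\Pr\{S\ge a\}\le B_n$ for all independent trials with $\E[S]=m$. Equality
requires every trial to be dedicated.
\end{theorem}

Condition (\ref{cond}) does not involve $n$. It holds, for example, if every
deviation $a_j-m_j$ is at least $\sqrt{30(1+\ln k)\max_{\ell\ge1}a_\ell}$.

Theorem \ref{trials} is a multivariate form of the following result of Hoeffding
\cite[Theorem 4]{H56}. If $T$ is a sum of $N$ independent Bernoulli variables,
$T'\sim\Bin(N,\E[T]/N)$, and $b$ is an integer, then
\begin{equation}\label{h56}
\begin{aligned}
\Pr\{T\ge b\}&\le\Pr\{T'\ge b\}&&\text{for } b\ge\E[T]+1,\\
\Pr\{T\le b\}&\le\Pr\{T'\le b\}&&\text{for } b\le\E[T]-1 .
\end{aligned}
\end{equation}
Together with negative association \cite{DR}, this gives the bound
$\prod_\ell\Pr\{\Bin(n,\mu_\ell)\ge a_\ell\}$ for trials. That bound lets every
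coordinate use all $n$ trials, whereas in $B_n$ the coordinates must share them.

We turn to general vectors. Call $(\mu,z)$ \emph{$\alpha$-regular} if
$\mu_\ell,z_\ell\ge\alpha$ for $0\le\ell\le k$ and any two of the numbers
$1,r_1,\dots,r_k$ differ by at least $\alpha$. For each $k$ and $\alpha>0$ there
is a number $n_0(k,\alpha)$ for which the next two theorems hold.

\begin{theorem}\label{general}
Let $(\mu,z)$ be $\alpha$-regular and $n\ge n_0(k,\alpha)$. In the lower case,
assume also that
\begin{equation}\label{lowcond}
r_0\le 1+r_\ell-\alpha\qquad\text{for }1\le\ell\le k .
\end{equation}
Then $\Pr(A)\le B_n$ for all independent random vectors in $\Delta$ with
$\E[S]=m$. Equality requires every $X_i$ to be a dedicated trial.
\end{theorem}

The multinomial distribution does become extremal if the individual means are
required to agree. Let $M_n$ be the probability of $A$ when $S$ is multinomial
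with parameters $n$ and $\mu$.

\begin{theorem}\label{equal}
Let $(\mu,z)$ be $\alpha$-regular and $n\ge n_0(k,\alpha)$. In both cases,
$\Pr(A)\le M_n$ for all independent random vectors in $\Delta$ with
$\E[X_i]=\mu$ for every $i$. Equality holds if and only if every $X_i$ is a trial.
\end{theorem}

Ties among $r_1,\dots,r_k$ can be removed. Adding up the coordinates with a common
ratio gives vectors in a smaller simplex, and can only enlarge the event $A$.
Conversely, splitting a merged coordinate in proportion to the $\mu_\ell$ leaves
the event unchanged. The best bound is therefore that of the merged problem, to
which Theorems \ref{general} and \ref{equal} apply.

The closest earlier refinements concern $k=1$. Talagrand \cite{Tal} inserted a
missing factor in Hoeffding's inequality, and Fan, Grama and Liu \cite{FGL}
obtained sharp expansions of this type. Bentkus \cite{Ben} proved that
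$\Pr(A)\le eM_n$ when $k=1$, without assuming equal means. We know of no earlier
solution of the extremal problem for $k\ge2$. We do not compute $n_0$, and we leave
open whether (\ref{cond}) can be weakened to $a_\ell\ge m_\ell+1$.

\section{Applications}

In this section $z$ is a fixed rational vector, and $n$ runs through the integers
for which $nz$ is integral. Put $t_\ell=\ln(r_\ell/r_0)$.

\subsection{Comparison with the Multinomial Distribution}

\begin{theorem}\label{asym}
Fix $\mu$ in the upper or lower case. As $n\to\infty$, the optimal group sizes in
$B_n$ satisfy $n_\ell/n\to\theta_\ell:=(z_\ell-r_0\mu_\ell)/(1-r_0)$, and
\[
B_n\sim H_n\prod_{\ell=1}^k\frac1{1-e^{-|t_\ell|}}
\sqrt{\frac{r_\ell-r_0}{2\pi n z_\ell\, r_0(r_\ell-1)}},
\qquad
\Big(\frac{B_n}{M_n}\Big)^2\to z_0\prod_{\ell=1}^k\frac{r_\ell-r_0}{r_0(r_\ell-1)} .
\]
\end{theorem}

For example, take $\mu=(0.3,0.2)$ and $z=(0.4,0.4)$. The worst case divides the
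summands in the limiting proportion $7:8$, and $B_n/M_n\to\sqrt{5.6}$. For any
$k\ge2$, the limit of $B_n/M_n$ tends to infinity as $z_1\to\mu_1$. Thus Bentkus's
inequality $\Pr(A)\le eM_n$ fails in dimension two, whatever constant replaces $e$.

\subsection{Lower Orthants}

Inequality (\ref{chen}) has the same form for both orthants, but the exact bound
does not. Since $r_1$ and $r_2$ may be arbitrarily close, the next result shows that
the constant $1$ in (\ref{lowcond}) cannot be increased.

\begin{theorem}\label{fail}
Let $k=2$, and let $(\mu^*,z)$ be in the lower case with $r_0>1+\max(r_1,r_2)$. For
every neighborhood of $\mu^*$ and all large $n$, there are a vector $\mu$ in that
neighborhood and independent trials with $\E[S]=n\mu$ and $\Pr(A)>B_n$.
\end{theorem}

\section{Proof of Theorem \ref{trials}}

By (\ref{h56}) we may assume $k\ge2$. Like Hoeffding \cite{H56}, we examine a
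maximizer. The setup and the first lemma apply to both cases.

A system of trials is given by a stochastic matrix $p_{i\ell}=\Pr\{X_i=e_\ell\}$
with column sums $n\mu_\ell$, $0\le\ell\le k$. Let $p$ maximize $\Pr(A)$ over this
polytope. The maximum is at least $M_n>0$. Define
\[
G_{i\ell}=\frac{\partial\ln\Pr(A)}{\partial p_{i\ell}},\qquad
q_{i\ell}=p_{i\ell}G_{i\ell}=\Pr\{X_i=e_\ell\mid A\}.
\]
Here $\Pr(A)$ is regarded as a multilinear function of the rows, so that
$G_{i\ell}\Pr(A)$ is the probability of $A$ when $X_i$ is replaced by $e_\ell$. The
constraints are linear, so there are multipliers $\nu_i$ and $\lambda_\ell$, with
$\lambda_0=0$, such that
\begin{equation}\label{kkt}
G_{i\ell}\le\nu_i+\lambda_\ell,\qquad\text{with equality if }p_{i\ell}>0 .
\end{equation}
Since $\sum_\ell q_{i\ell}=1$, we have
$w_i:=\sum_\ell p_{i\ell}\lambda_\ell=1-\nu_i$. Also $\nu_i\ge G_{i0}\ge0$.

Let $\Sigma$ be the covariance matrix of $S$. For $s\in\mathbb R^k$, with $s_0=0$
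and $\sigma_i=\sum_\ell p_{i\ell}s_\ell$, we have
\begin{equation}\label{lap}
(\Sigma s)_\ell=\sum_i p_{i\ell}(s_\ell-\sigma_i)
=\sum_{j=0}^k\Big(\sum_i p_{i\ell}p_{ij}\Big)(s_\ell-s_j).
\end{equation}
If all $p_{i0}$ are positive, then $\Sigma$ is positive definite.

The first lemma tests a trial that is not dedicated. We perturb that trial and
restore the total mean by tilting all the trials.

\begin{lemma}\label{second}
Suppose that $p_{i0}>0$ for all $i$ and that $p_{11},p_{12}>0$. Let
$u=u_1e_1+u_2e_2\ne0$ satisfy $\lambda_1u_1+\lambda_2u_2=0$. Put $s=\Sigma^{-1}u$,
$v_i=\Var(s\cdot X_i)$, and
\[
Q=\sum_{i}\sum_{\ell=0}^k q_{i\ell}(s_\ell^2-\sigma_i^2),\qquad
D=\sum_i(\nu_i-\nu_1)v_i,
\]
\[
R_\ell=\E[S-a\mid A,\,X_1=e_\ell]-\E[S-a\mid A,\,X_1=0],
\]
where an expectation given a null event may be assigned any value. Then
\begin{align}
\sum_{\ell=1}^2u_\ell G_{1\ell}s_\ell
&=\sum_{i,\ell}q_{i\ell}s_\ell(s_\ell-\sigma_i)-D,\label{ida}\\
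Q-2D&\le2\sum_{\ell=1}^2u_\ell G_{1\ell}\,s\cdot R_\ell .\label{idb}
\end{align}
\end{lemma}

\begin{proof}
By (\ref{kkt}) and (\ref{lap}), the left side of (\ref{ida}) equals
$\sum_{i,\ell}p_{i\ell}(\nu_1+\lambda_\ell)s_\ell(s_\ell-\sigma_i)$. Since
$q_{i\ell}=p_{i\ell}(\nu_i+\lambda_\ell)$, this proves (\ref{ida}).

Put $u_0=-u_1-u_2$. For small $|\tau|$, the matrix with entries
\[
p_{i\ell}+\tau\big[p_{i\ell}(s_\ell-\sigma_i)-1_{\{i=1\}}u_\ell\big]
\]
is feasible by (\ref{lap}). Its likelihood ratio with respect to $p$ is
$\prod_i(1+\tau\xi_i)$, where $\xi_i=\beta_i-1_{\{i=1\}}U$,
$\beta_i=s\cdot X_i-\sigma_i$, and $U=u_\ell/p_{1\ell}$ on $\{X_1=e_\ell\}$. The
second derivative of $\Pr(A)$ at $\tau=0$ is nonpositive. With
$\beta=\sum_i\beta_i=s\cdot(S-m)$, this says
\[
0\ge\E\Big[\Big(\sum_i\xi_i\Big)^2-\sum_i\xi_i^2\,\Big|\,A\Big]
=\E\Big[\beta^2-2U\beta+2U\beta_1-\sum_i\beta_i^2\,\Big|\,A\Big].
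\]
Now $\E[U\mid A]=\sum_{\ell=0}^2u_\ell(\nu_1+\lambda_\ell)=0$. Hence
$2\E[U\beta\mid A]$ is the right side of (\ref{idb}), and $\E[U\beta_1\mid A]$ is
the left side of (\ref{ida}). By (\ref{ida}),
$\E[2U\beta_1-\sum_i\beta_i^2\mid A]=Q-2D$. Dropping $\beta^2$ gives (\ref{idb}).
\end{proof}

To contradict (\ref{idb}), we must show that $\nu_i-\nu_1$ and $R_\ell$ are small.
For this we use a theorem of Kahn and Neiman \cite[Theorem 4]{KN} on independent,
not necessarily identical, trials. Let $f(t)$ be the conditional probability that
one outcome occurs $t$ times, given that the count of every other outcome lies in a
prescribed interval. Their theorem implies that $f(t+1)/f(t)$, wherever it is
defined, is nonincreasing in $t$ and in the endpoints of the intervals.

For a system of $N$ trials with sum $T$ and an integer vector $b\ge0$, let $P_b$ and
$\E_b$ denote probability and expectation given $T\ge b$. Under $P_b$, write
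\[
V=T-b,\qquad\gamma_j(b)=P_b\{V_j\ge1\}.
\]
Null events are treated as follows. For a positive matrix, $\{T\ge b\}$ is null only
if $\sum_j b_j>N$. We then declare that $V=0$ and that no trial equals $0$, as is
the case when $\sum_jb_j=N$. For a general matrix, we define these conditional
probabilities, for all subsystems, as limits along one fixed sequence of positive
matrices tending to $p$. Such a sequence exists by compactness.

Conditioning on one trial shows that the law of $V$ and of the other trials under
$P_b$ is a mixture of the laws $P_{b-e_\ell}$, $0\le\ell\le k$, of the system without
that trial. We call this the \emph{mixture property}. It is used only when $b$ has
positive coordinates.

\begin{lemma}\label{mono}
Let $b$ have positive coordinates and $1\le j,\ell\le k$.
\begin{enumerate}
\item[(i)] The law of $V_j$ under $P_b$ decreases in the likelihood ratio order as $b$
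increases. In particular, $\gamma_j(b)$ does not increase when $b$ increases or a
trial is deleted.
\item[(ii)] The numbers $\pi_i=P_b\{X_i=0\}-P_{b+e_\ell}\{X_i=0\}$ are nonnegative, and
$\sum_i\pi_i\le1$.
\item[(iii)] If all $p_{i0}>0$, then
$b_j\gamma_j(b)+\E_b[V_j]=\sum_i(p_{ij}/p_{i0})P_b\{X_i=0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
All the assertions pass to limits, so we may take $p$ positive. The first assertion of
(i) follows, for all $b\ge0$, from the Kahn--Neiman theorem. Use monotonicity in $t$ when
$b_j$ increases, and monotonicity in the endpoints when another coordinate increases.
The assertion on deletion follows from the mixture property.

Let $\gamma'$ refer to the system without trial $i$. With $1/0=\infty$, we have
\begin{equation}\label{odds}
\frac{p_{i0}}{P_b\{X_i=0\}}=p_{i0}+\sum_{j=1}^k\frac{p_{ij}}{\gamma'_j(b-e_j)},
\end{equation}
so $\pi_i\ge0$ by (i). The number of zero trials plus $\sum_jV_j$ equals
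$\max(N-\sum_jb_j,0)$. Since each $\E_b[V_j]$ is nonincreasing in $b$, we get
$\sum_i\pi_i\le1$.

Finally, counting occurrences of $e_j$ as in \cite[Observation 7]{KN} gives
$\E[T_j;\,T\ge b+e_j]=\sum_ip_{ij}\Pr\{T-X_i\ge b\}$, which is (iii).
\end{proof}

For the rest of this section we are in the upper case and (\ref{cond}) holds. Put
\[
\eps=\frac1{30(1+\ln k)},\qquad\delta_j=r_j-1,\qquad
\delta=\min_{j\ge1}\delta_j,\qquad x_{ij}=\lambda_j-w_i .
\]
Then $q_{ij}=p_{ij}(1+x_{ij})$, so
\begin{equation}\label{excess}
(\Sigma\lambda)_j=\sum_ip_{ij}x_{ij}=\E[S_j\mid A]-m_j\ge a_j-m_j=m_j\delta_j
\qquad(j\ge1).
\end{equation}
If the smallest $\lambda_j$ with $j\ge1$ were nonpositive, we would have $x_{ij}\le0$
for all $i$, contrary to (\ref{excess}). Hence $0\le w_i\le1$, and (\ref{excess})
gives $\lambda_j\ge\delta_j$.

\begin{lemma}\label{room}
If $j\ge1$ and $p_{ij}>0$, then $x_{ij}\ge\delta_j/2$. Consequently, for every $i$,
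\begin{equation}\label{roomeq}
\sum_{j=1}^kp_{ij}\delta_j\le2p_{i0}w_i\qquad\text{and}\qquad p_{i0}>0 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose the first assertion fails. Choose a violating pair with $\lambda_j$ minimal,
and label it $(1,j)$. Let $I=\{i:p_{ij}>0,\ x_{ij}\ge\delta_j/2\}$.

Fix $i\in I$, and let $\ell\ge1$ minimize $\lambda_\ell$ subject to $p_{i\ell}>0$. Then
$x_{i\ell}\ge\delta/2$. This follows from the choice of $j$ if $\lambda_\ell<\lambda_j$,
and from $x_{i\ell}=x_{ij}$ otherwise. Since $w_i\ge(1-p_{i0})\lambda_\ell$, we obtain
\begin{equation}\label{pzero}
p_{i0}\lambda_j\ge p_{i0}\lambda_\ell\ge x_{i\ell}\ge\delta/2 .
\end{equation}
In particular, $G_{i0}=\nu_i>\nu_1$.

Define $\nu_i'$ by $p_{i0}\nu_i'=P_a\{X_i=0\}$, computed without trial $1$. Compare
(\ref{odds}) at $b=a$ for the systems with and without trial $1$. By Lemma
\ref{mono}(i), deleting trial $1$ decreases none of the terms. Moreover,
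$1/\gamma_j(a-e_j)$ is at least as large without trials $1$ and $i$ as it is without
trial $1$ alone, where it equals $G_{1j}/G_{10}$. This gives the first inequality
below for positive matrices, and hence in the limit. The second follows from
(\ref{kkt}):
\[
\frac1{\nu_i'}-\frac1{G_{i0}}
\ge p_{ij}\Big(\frac{G_{1j}}{G_{10}}-\frac{G_{ij}}{G_{i0}}\Big)
\ge p_{ij}\lambda_j\Big(\frac1{\nu_1}-\frac1{\nu_i}\Big).
\]
As $0<p_{ij}\lambda_j\le w_i\le1$, convexity of $1/x$ yields
\[
\nu_i-\nu_i'\ge p_{ij}\lambda_j(\nu_i-\nu_1)
=p_{ij}\lambda_j(x_{ij}-x_{1j})\ge p_{ij}\lambda_j(x_{ij}-\delta_j/2).
\]
By the mixture property and Lemma \ref{mono}(ii),
$\sum_{i\in I}p_{i0}(\nu_i-\nu_i')\le1$. With (\ref{pzero}) and (\ref{excess}), this gives
\[
1\ge\frac\delta2\sum_{i\in I}p_{ij}\Big(x_{ij}-\frac{\delta_j}2\Big)
\ge\frac\delta2\sum_{i=1}^np_{ij}\Big(x_{ij}-\frac{\delta_j}2\Big)
\ge\frac{\delta(a_j-m_j)}4,
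\]
which contradicts (\ref{cond}). Now (\ref{roomeq}) follows from the identity
$p_{i0}w_i=\sum_{j\ge1}p_{ij}x_{ij}$.
\end{proof}

\begin{lemma}\label{small}
Suppose that $p_{11},p_{12}>0$. Then $\nu_i-\nu_1\le1/8$ for all $i$. For $\ell=1,2$,
the vector $R_\ell=\E_{a-e_\ell}[V]-\E_a[V]$, computed without trial $1$, has nonnegative
coordinates with sum at most $1/4$.
\end{lemma}

\begin{proof}
Let $h_j=\Pr\{S_j=a_j\mid A\}$. Counting occurrences of $e_j$ gives
$a_jh_j=\sum_ip_{ij}(G_{ij}-G_{i0})=m_j\lambda_j$. Thus
$h_j=\lambda_j/r_j\ge1-1/r_j$. By (\ref{cond}) with $\ell=j$,
\begin{equation}\label{three}
\frac1{a_jh_j^2}\le\frac{\eps\delta_j}{\lambda_j}\le\eps,\qquad
\frac1{a_j\delta_j}\le\frac{\eps h_j}{r_j}.
\end{equation}
Lemma \ref{room} shows that $w_i\le\lambda_j$ whenever $j\ge1$ and $p_{ij}>0$. Hence
(\ref{roomeq}) gives
\begin{equation}\label{rowsum}
\sum_{j=1}^k\frac{p_{ij}}{p_{i0}\,a_jh_j^2}\le2\eps,\qquad
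\frac{p_{ij}}{p_{i0}}\le\frac2{\delta_j}.
\end{equation}

Delete any one trial. For $b\ge a$ and $\ell\ge1$, let
$\Gamma_j=\gamma_j(b-e_\ell)-\gamma_j(b)\ge0$. By Lemma \ref{mono}(i), we have
$\gamma_j(b)\le1-h_j\le1/r_j$ and $\E_{b-e_\ell}[V_j]-\E_b[V_j]\ge\Gamma_j$.
Subtracting the identities of Lemma \ref{mono}(iii) at $b-e_\ell$ and $b$, we find
\[
a_j\Gamma_j\le\frac{1_{\{j=\ell\}}}{r_j}+\sum_i\pi_i\frac{p_{ij}}{p_{i0}},
\]
where the $\pi_i\ge0$ do not depend on $j$ and have sum at most $1$. Put
$\eta=3\eps<0.06$. By (\ref{three}) and (\ref{rowsum}),
\begin{equation}\label{curv}
\sum_{j=1}^k\frac{\Gamma_j}{h_j^2}\le\eta,\qquad
\Gamma_j\le\frac3{a_j\delta_j}\le\frac{\eta h_j}{r_j}.
\end{equation}
The numbers $\gamma_j(a-e_\ell)$, $0\le\ell\le k$, therefore lie in an interval of length
$\eta h_j/r_j$. By the mixture property, this interval contains $1-h_j$, so
\begin{equation}\label{stable}
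|1-\gamma_j(a-e_\ell)-h_j|\le\eta h_j/r_j .
\end{equation}
When the deleted trial is $i$, (\ref{kkt}) gives
$1-\gamma_1(a-e_1)\le\lambda_1/(\nu_i+\lambda_1)$, with equality for $i=1$. Since
$\lambda_1=r_1h_1$, it follows that
\[
\nu_i-\nu_1\le\frac{r_1}{1-\eta/r_1}-\frac{r_1}{1+\eta/r_1}
\le\frac{2\eta}{1-\eta^2}<\frac18 .
\]

Now delete trial $1$. The $j$th coordinate of $R_\ell$ is $\sum_{t\ge1}d_t$, where
\[
d_t=P_{a-e_\ell}\{V_j\ge t\}-P_a\{V_j\ge t\}\ge0 .
\]
Note that $d_1$ is $\Gamma_j$ at $b=a$. The likelihood ratio order gives
\[
P_{a-e_\ell}\{V_j<t\}\ge P_a\{V_j<t\}\,\frac{P_{a-e_\ell}\{V_j=0\}}{P_a\{V_j=0\}} .
\]
Since $P_a\{V_j=0\}\ge h_j$, we get $d_t\le d_1/h_j$. For large $t$ we use instead
$P_b\{V_j\ge t\}=\prod_{y=0}^{t-1}\gamma_j(b+ye_j)$. For $b=a$ and $b=a-e_\ell$, all factors
are at most $1-\bar h$, where $\bar h=(1-\eta)h_j$, by (\ref{stable}) and monotonicity.
Corresponding factors differ by at most $\eta h_j^2$, by (\ref{curv}). Thus
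$d_t\le\eta h_j^2\,t(1-\bar h)^{t-1}$.

Use the first bound for $t\le J=\lceil(\ln k)/\bar h\rceil$ and the second for $t>J$. We
have $J\le(1+\ln k)/\bar h$. Since $(1+x)e^{-x}$ decreases for $x\ge0$,
\[
\sum_{t>J}t(1-\bar h)^{t-1}=\frac{(1+J\bar h)(1-\bar h)^J}{\bar h^2}
\le\frac{1+\ln k}{k\bar h^2}.
\]
Therefore
\[
\sum_{t\ge1}d_t\le\frac{1+\ln k}{(1-\eta)^2}\Big(\frac{d_1}{h_j^2}+\frac\eta k\Big).
\]
By (\ref{curv}), the sum over $j$ is at most
$2\eta(1+\ln k)/(1-\eta)^2\le0.2/0.94^2<1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{trials}]
Suppose that a maximizer has a trial that is not dedicated, say $p_{11},p_{12}>0$. By
Lemma \ref{room}, we may apply Lemma \ref{second} with $u_1=1/\lambda_1$ and
$u_2=-1/\lambda_2$.

We have $s\cdot\Sigma\lambda=u\cdot\lambda=0$, and $\Sigma\lambda$ has positive
coordinates by (\ref{excess}). Hence $s$ has coordinates of both signs. By (\ref{lap}),
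$u_\ell>0$ where $s_\ell$ is largest, and $u_\ell<0$ where it is smallest. So
$s_2<0<s_1$, and $s_2\le s_j\le s_1$ for all $j$. Lemma \ref{small} now gives
$u_\ell\,s\cdot R_\ell\le u_\ell s_\ell/4$ for $\ell=1,2$. By (\ref{idb}) and (\ref{ida}),
\begin{equation}\label{almost}
Q-2D\le\frac12\Big(\sum_{i,\ell}q_{i\ell}s_\ell(s_\ell-\sigma_i)-D\Big).
\end{equation}

By Lemma \ref{room}, the numbers $q_{i\ell}-p_{i\ell}$ with $\ell\ge1$ are nonnegative.
Their sum is at most $p_{i0}$. Put $y_i=\sum_{\ell\ge1}(q_{i\ell}-p_{i\ell})s_\ell^2$, so
that $Q=\sum_i(v_i+y_i)\ge s\cdot\Sigma s>0$. Since $p_{i0}\sigma_i^2\le v_i$, the
Cauchy--Schwarz inequality gives
\[
\sum_\ell q_{i\ell}s_\ell(s_\ell-\sigma_i)
=v_i+y_i-\sigma_i\sum_{\ell\ge1}(q_{i\ell}-p_{i\ell})s_\ell
\le v_i+y_i+\sqrt{v_iy_i}\le\frac32(v_i+y_i).
\]
Thus (\ref{almost}) implies $Q\le6D$. But $D\le Q/8$ by Lemma \ref{small}, a contradiction.

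Every trial of a maximizer is therefore dedicated. Then $S_1,\dots,S_k$ are sums of
Bernoulli variables over disjoint groups of trials, so they are independent. Applying
(\ref{h56}) to each group gives $\Pr(A)\le B_n$.
\end{proof}

\section{Proofs of Theorems \ref{general} and \ref{equal}}

In this section $(\mu,z)$ is $\alpha$-regular and $n$ is large. The positive constants
$c,C$ and all error terms depend only on $k$ and $\alpha$. Put $\Lambda=n^{-k/2}H_n$. By
Stirling's formula, the multinomial probability of $\{S=a\}$ is at least $c_0\Lambda$
for some $c_0=c_0(k,\alpha)>0$. It therefore suffices to consider systems with
\begin{equation}\label{big}
\Pr(A)\ge c_0\Lambda .
\end{equation}

Let $p_{i\ell}=\E[(X_i)_\ell]$. Independently for each $i$, round $X_i$ to a trial $Y_i$
by the rule $\Pr\{Y_i=e_\ell\mid X_i\}=(X_i)_\ell$. Then $\E[Y_i]=\E[X_i]$. With
$t=(t_1,\dots,t_k)$, define
\[
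\phi(x)=r_0e^{t\cdot x},\quad d(x)=1-\sum_{\ell=0}^kx_\ell^2,\quad
\zeta_i=\sum_{\ell=0}^kp_{i\ell}r_\ell,\quad\rho_i=\E[d(X_i)],\quad\rho=\sum_i\rho_i .
\]
Note that $\sum_i\zeta_i=n$, and that $\rho=0$ exactly when all $X_i$ are trials. By
regularity, the numbers $t_0=0,t_1,\dots,t_k$ are bounded and separated from each other.
Strong convexity of the exponential thus sharpens \cite[Lemma 1]{Chen} to
\begin{equation}\label{gap}
\sum_{\ell=0}^kx_\ell r_\ell-\phi(x)\ge c\sum_{0\le j<\ell\le k}x_jx_\ell(t_j-t_\ell)^2
\ge c\,d(x),\qquad x\in\Delta .
\end{equation}
A \emph{hybrid} is a system in which some of the $X_i$ have been replaced by $Y_i$. A tilde
denotes the usual exponential tilt, in which the law of each summand is multiplied by
$\phi$ and normalized.

\begin{lemma}\label{smooth}
Assume (\ref{big}). Then $\rho\le C\ln n$, and there are disjoint index sets
$I_1,\dots,I_k$, each of size at least $cn$, on which $\rho_i\le C\rho/n$ and for which
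the following hold.
\begin{enumerate}
\item[(i)] If $W$ is the sum of all but one of the summands of a hybrid, then every unit
cube contains $W$ with tilted probability at most $Cn^{-k/2}$.
\item[(ii)] If $T$ is a sum of trials $Y_i$ that includes at least $L$ indices from each
$I_\ell$, then
$|\widetilde\Pr\{T=y+e_j\}-\widetilde\Pr\{T=y\}|\le CL^{-(k+1)/2}$ for all $y$ and $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $H_n\prod_i\phi(X_i)=e^{t\cdot(S-a)}$, which is at least $1$ on $A$. By
(\ref{big}) and (\ref{gap}), $c_0n^{-k/2}\le\prod_i(\zeta_i-c\rho_i)$. Since
$\ln\zeta\le\zeta-1-c(\zeta-1)^2$ on bounded sets, we get
$\sum_i(\zeta_i-1)^2+\rho\le C\ln n$.

For each $\ell\ge1$, at least $\alpha n/2$ indices have $p_{i\ell}\ge\alpha/2$. Discard the
$O(\ln n)$ indices with $|\zeta_i-1|>\alpha^2/4$, and the at most $\alpha n/4$ indices with
$\rho_i>4\rho/(\alpha n)$. The numbers $r_j-1$ with $j\ge1$ have a common sign, so the
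remaining indices satisfy
\[
|r_0-1|\,p_{i0}\ge|r_\ell-1|\,p_{i\ell}-|\zeta_i-1|\ge\alpha^2/4 .
\]
Choose disjoint sets $I_\ell$ of size at least $cn$ from these indices. Then
$p_{i0},p_{i\ell}\ge c$ on $I_\ell$.

For $i\in I_\ell$ we have
$\Var(\xi\cdot X_i)\ge\Var(\xi\cdot Y_i)-\rho_i|\xi|^2\ge c\xi_\ell^2-\rho_i|\xi|^2$.
Hence $\Var(\xi\cdot W)\ge cn|\xi|^2$. Tilting changes the variance of each summand by a
bounded factor. As the summands are bounded,
$|\widetilde\E e^{\mathrm i\xi\cdot W}|\le e^{-cn|\xi|^2}$ for $|\xi|\le1$. Esseen's
inequality (see \cite[Lemma 7.17]{TV}) bounds the probability of a unit cube by
$C\int_{|\xi|\le1}|\widetilde\E e^{\mathrm i\xi\cdot W}|\,d\xi$, which proves (i).

For $i\in I_\ell$ and $\xi\in[-\pi,\pi]^k$ we have
$|\widetilde\E e^{\mathrm i\xi\cdot Y_i}|\le e^{-c\xi_\ell^2}$. By Fourier inversion, the
difference in (ii) is at most $C\int|\xi|e^{-cL|\xi|^2}d\xi\le CL^{-(k+1)/2}$.
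\end{proof}

\begin{lemma}\label{round}
Assume (\ref{big}). Replacing all $X_i$ by $Y_i$ increases $\Pr(A)$ by at least
$c\Lambda\rho$.
\end{lemma}

\begin{proof}
We use Lindeberg's replacement method with a majorant of the orthant indicator that is
exact on the lattice. In the upper case, put
\[
g(y)=\prod_{\ell=1}^k\frac{|t_\ell|}{1-e^{-|t_\ell|}}
\int_{y_\ell}^{y_\ell+1}e^{-|t_\ell|v}1_{\{v\ge0\}}\,dv,
\qquad f(y)=e^{t\cdot y}g(y).
\]
In the lower case, replace $y_\ell$ by $-y_\ell$ in the limits of integration. Then
$f\ge0$, $f=1$ on the relevant orthant with corner $0$, and $f=0$ at all other lattice
points. Thus $\E[f(S-a)]\ge\Pr(A)$, with equality for trials. It suffices to show that
rounding increases $\E[f(S-a)]$, which we call the \emph{value}, by at least
$c\Lambda\rho$.

Consider a hybrid that still contains $X_i$, and let $W$ be the sum of its other
summands. Let $Z$ be the product of their normalizing constants in the tilt. Then
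$Z\le\prod_{j\ne i}\zeta_j\le1/\zeta_i\le C$, and
\[
\E[f(W+x-a)]=\phi(x)\psi(x),\qquad\psi(x):=H_nZ\,\widetilde\E[g(W+x-a)].
\]
By (\ref{gap}) and the bound $\sum_\ell x_\ell|e_\ell-x|\le\sqrt2\,d(x)$, rounding $X_i$
changes the value by
\begin{equation}\label{step}
\E\Big[\sum_{\ell=0}^k(X_i)_\ell\,r_\ell\psi(e_\ell)-\phi(X_i)\psi(X_i)\Big]
\ge\Big(c\min_\Delta\psi-C\Lip\psi\Big)\rho_i .
\end{equation}

Along every line parallel to $e_\ell$, the function $g$ is an indefinite integral of
$\chi_\ell(y+e_\ell)-\chi_\ell(y)$, where $|\chi_\ell(y)|\le Ce^{-c|y|}$. Hence
\[
\Lip\psi\le CH_n\max_\ell\sup_y
\big|\widetilde\E[\chi_\ell(W+y+e_\ell)-\chi_\ell(W+y)]\big| .
\]
Summing over unit cubes and using Lemma \ref{smooth}(i), we always have
$\Lip\psi\le C\Lambda$. Now let $L=\lceil n^{(2k+1)/(2k+2)}\rceil$, and suppose that $W$
contains $L$ rounded summands from each $I_\ell$. Condition on the other summands and sum
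by parts. Lemma \ref{smooth}(ii) gives
\begin{equation}\label{lip}
\Lip\psi\le CH_nL^{-(k+1)/2}\le Cn^{-1/4}\Lambda .
\end{equation}

First round $L$ summands from each $I_\ell$. Their numbers $\rho_i$ add up to at most
$CL\rho/n$. By (\ref{step}), the value falls by at most $C\Lambda L\rho/n$. Since
$\rho\le C\ln n$, it remains at least $c_0\Lambda/2$.

Then round the remaining summands one at a time. As long as the value
$\E[\phi(X_i)\psi(X_i)]$ is at least $c_0\Lambda/2$, (\ref{lip}) implies
$\min_\Delta\psi\ge c\Lambda$. By (\ref{step}), the next rounding increases the value by
at least $c\Lambda\rho_i$. By induction this holds at every step, so the total change is
at least $(c-CL/n)\Lambda\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{equal}]
If all the means equal $\mu$, then $\sum_iY_i$ is multinomial. Apply Lemma \ref{round}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
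By Lemma \ref{round}, a system that does not consist of trials is strictly improved by one
that does. In the upper case (\ref{cond}) holds for large $n$, so Theorem \ref{trials}
finishes the proof.

In the lower case, let $p$ be a maximizing matrix as in Section 4. Fix $i$, and put
$W=S-X_i$ and $\omega(y)=\widetilde\Pr\{W=a+y\}$. With $Z\le C$ as above,
\[
\Pr\{W+e_\ell=a+y\}=H_nZ\,r_\ell\,e^{-t\cdot y}\,\omega(y-e_\ell).
\]
By Lemma \ref{smooth}(ii), $\omega(y-e_\ell)=\omega(0)+O((1+|y|)n^{-(k+1)/2})$. The weights
$e^{-t\cdot y}$ decay exponentially on $\{y\le0\}$, so (\ref{big}) forces
$\omega(0)\ge cn^{-k/2}$. Summing over $y\le0$, we obtain
\begin{equation}\label{ratio}
G_{i\ell}=r_\ell/\zeta_i+O(n^{-1/2}),\qquad R_\ell=O(n^{-1/2}),
\end{equation}
where $R_\ell$ is as in Lemma \ref{second}. By (\ref{kkt}), any two rows $i,i'$ satisfy
\[
\sum_\ell(p_{i'\ell}G_{i\ell}+p_{i\ell}G_{i'\ell})\le\nu_i+w_{i'}+\nu_{i'}+w_i=2 .
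\]
Hence $\zeta_{i'}/\zeta_i+\zeta_i/\zeta_{i'}\le2+o(1)$. The $\zeta_i$ have average $1$, so
$\zeta_i=1+o(1)$ uniformly in $i$. Since $r_\ell\le1-\alpha$ for $\ell\ge1$, it follows that
$p_{i0}>0$. Therefore $\nu_i=G_{i0}=r_0+o(1)$.

Suppose that $p_{11},p_{12}>0$, and apply Lemma \ref{second}. We have $D=o(n|s|^2)$ and
$|u|\le Cn|s|$. So (\ref{idb}) and (\ref{ratio}) give $Q\le o(n|s|^2)$. On the other hand,
(\ref{lowcond}) implies
\[
r_\ell(r_0-r_\ell)-(r_0-1)=(1-r_\ell)(1+r_\ell-r_0)\ge\alpha^2,
\]
and therefore
\[
\sum_{\ell\ge1}\frac{p_{i\ell}}{r_\ell}
\le\frac{\sum_{\ell\ge1}p_{i\ell}(r_0-r_\ell)}{r_0-1+\alpha^2}
=\frac{r_0-\zeta_i}{r_0-1+\alpha^2}\le1-c .
\]
By the Cauchy--Schwarz inequality, $\sigma_i^2\le(1-c)\sum_\ell p_{i\ell}r_\ell s_\ell^2$. Thus
$Q\ge c\sum_{\ell\ge1}a_\ell s_\ell^2-o(n|s|^2)\ge cn|s|^2$, a contradiction. All trials are
therefore dedicated, and (\ref{h56}) gives $\Pr(A)\le B_n$.
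\end{proof}

\section{Proofs of Theorems \ref{asym} and \ref{fail}}

\begin{proof}[Proof of Theorem \ref{asym}]
For the multinomial distribution, $\Pr\{S=a+y\}/\Pr\{S=a\}$ tends to $e^{-t\cdot y}$. It is
also at most $e^{-t\cdot y}$, because $a$ is a mode of the multinomial distribution with
parameters $n$ and $z$. Stirling's formula and dominated convergence give the classical
estimate
\begin{equation}\label{mult}
M_n\sim\frac{H_n}{(2\pi n)^{k/2}\sqrt{z_0z_1\cdots z_k}}
\prod_{\ell=1}^k\frac1{1-e^{-|t_\ell|}},
\end{equation}
locally uniformly in $\mu$ and $z$.

By the scalar case of (\ref{chen}), a nonzero product in the definition of $B_n$ is at most
$e^{-\Phi}$, where
\[
\Phi=\sum_{\ell=1}^k\Big[a_\ell\ln r_\ell
+(n_\ell-a_\ell)\ln\frac{n_\ell-a_\ell}{n_\ell-m_\ell}\Big].
\]
The log-sum inequality gives $e^{-\Phi}\le H_n$. For real $n_\ell$, equality holds exactly
when all the fractions equal $r_0$, that is, when $n_\ell=n\theta_\ell$. Group sizes whose
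proportions stay away from $\theta$ lose an exponential factor, while rounding the
$n\theta_\ell$ to integers with sum $n$ changes $\Phi$ by $O(1/n)$. When
$n_\ell/n\to\theta_\ell$, the scalar case of (\ref{mult}) shows that the product is
asymptotic to
\[
e^{-\Phi}\prod_{\ell=1}^k
\frac1{(1-e^{-|t_\ell|})\sqrt{2\pi nz_\ell(1-z_\ell/\theta_\ell)}} .
\]
Since $1-z_\ell/\theta_\ell=r_0(r_\ell-1)/(r_\ell-r_0)$, the assertions follow. They too hold
locally uniformly in $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fail}]
Let $\mu$ range over a short segment through $\mu^*$ on which $\mu_0$ is constant. Then
$\theta_1$ is strictly monotone on the segment. Put
$F_\ell(N,p)=\ln\Pr\{\Bin(N,p)\le a_\ell\}$, so that
\[
F_\ell(N,p)=\ln\Big[\binom N{a_\ell}p^{a_\ell}(1-p)^{N-a_\ell}\Big]
+\ln\sum_{j=0}^{a_\ell}\prod_{i=0}^{j-1}\frac{(a_\ell-i)(1-p)}{(N-a_\ell+1+i)\,p}.
\]
This formula makes sense for real $N$. For $(N/n,p)$ near
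$(\theta_\ell,\mu_\ell/\theta_\ell)$, the factors in the product are at most $1-c$. Hence the
last term has bounded first and second derivatives in $(N/n,p)$. Differentiation gives
\[
\frac{d^2}{dN^2}F_\ell\Big(N,\frac{m_\ell}N\Big)
=-\frac{(a_\ell-m_\ell)^2}{(N-a_\ell)(N-m_\ell)^2}+O(n^{-2})<0 .
\]
So the logarithm of the product in $B_n$ is strictly concave in $n_1$ near $n\theta_1$. By
Theorem \ref{asym}, the two ends of the segment have no optimal $n_1$ in common when $n$
is large. By connectedness, some $\mu$ on the segment has two optimal values of $n_1$. By
concavity they are adjacent, say $N$ and $N+1$.

For this $\mu$, put $N_1=N+\frac12$, $N_2=n-N_1$ and $p_\ell=m_\ell/N_\ell$. Dedicate
$N_\ell-\frac12$ trials with success probability $p_\ell$ to coordinate $\ell$. Let the one
remaining trial join either group according to a fair coin. Then $\E[S]=m$. The probability
of $A$ is an average of two products, so it is at least their geometric mean. Thus
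\[
2\ln\frac{\Pr(A)}{B_n}\ge\sum_{\ell=1}^2\sum_{\pm}
\Big[F_\ell\big(N_\ell\pm\tfrac12,\,p_\ell\big)
-F_\ell\Big(N_\ell\pm\tfrac12,\,\frac{m_\ell}{N_\ell\pm\frac12}\Big)\Big].
\]
Taylor expansion at $(N_\ell,p_\ell)$ shows that, up to $O(n^{-2})$, the inner sum equals
\[
\frac{p_\ell}{2N_\ell}\,\partial_N\partial_pF_\ell
-\frac{p_\ell}{2N_\ell^2}\,\partial_pF_\ell
-\frac{p_\ell^2}{4N_\ell^2}\,\partial_p^2F_\ell
=\frac{p_\ell(p_\ell-r_\ell)}{4N_\ell(1-p_\ell)^2}+O(n^{-2}).
\]
Finally, $p_\ell=\mu_\ell/\theta_\ell+o(1)$, so
\[
p_\ell-r_\ell=\frac{(1-r_\ell)(r_0-1-r_\ell)}{r_0-r_\ell}+o(1),
\]
which is positive and bounded away from zero. Hence $\Pr(A)>B_n$ for large $n$.
\end{proof}

\end{document}
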